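# Optimizing Information Preservation under Pure Differential Privacy Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lin and Kifer showed that three axioms lead to measuring a sanitizing algorithm by the expected error of a Bayesian decision maker. They left open the problem of finding general methods that compute and optimize such measures. We determine the complexity of this problem for pure $\epsilon$-differential privacy, with constant $\epsilon$ and bounded error functions.

We give a general method that finds an $\epsilon$-differentially private sanitizer whose error is within an additive $\kappa$ of the optimum. On the usual record and histogram domains, it takes time nearly linear in the size of the sanitizer's probability table, for constant $\kappa$. When the prior and the error function are given by circuits, it runs in polynomial space.

We prove that this is the right complexity class. It is PSPACE-complete to tell whether the optimal Bayesian error is exponentially close to 0 or exponentially close to 1. For worst-case error, hardness survives an almost polynomial increase in the privacy budget. On instances of size $B$, the budget may be multiplied by $2^{(\log B)^{1-\zeta}}$ for any fixed $\zeta>0$, and the problem remains PSPACE-hard under quasi-polynomial-time reductions. No cryptographic assumption is used.

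**Keywords:** privacy; utility; differential privacy; decision theory; computational complexity

## 1. INTRODUCTION

A data owner who has settled on a privacy definition must still choose among the sanitizing algorithms that satisfy it. Lin and Kifer [23] gave an axiomatic answer to the question of what she should minimize: the expected error of a Bayesian decision maker who sees the sanitized output. They did not say how to minimize it. Their first open problem asks for general methods to compute and optimize such measures, in place of hand-crafted analyses and intractable algorithms.

For differential privacy [9], the optimization is a linear program with a variable for each dataset and each action [16]. When datasets are bit strings, this program is exponentially large, and solving it directly takes exponential time and space. Generic tools are much cheaper. The exponential mechanism [26] with an efficiently computable score can be approximately sampled with an NP oracle. The standard lower bounds rest on cryptography, so they too disappear if P = NP. This leaves a wide range for the true cost of optimal privacy. We show that the cost is polynomial space.

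The following example shows where the difficulty comes from.

**EXAMPLE 1.1.** *Fix a polynomial $p^*$ of degree at most $d$ over a large field. Every record holds the same list of $T\le d$ random points, with the values of $p^*$ at those points. The user will accept any polynomial of degree at most $d$ that fits these values.*

*Without privacy, interpolation solves the problem. However, an answer $p\ne p^*$ nearly gives away the secret points, since they are among the at most $d$ roots of $p-p^*$. The answer $p^*$ gives away nothing. When the budget is small, a private algorithm can succeed only by answering $p^*$.*

Thus privacy can single out one of many acceptable answers. The example is not yet a lower bound, because it hides $p^*$ in the distribution of the data. Our task will be to force hard answers using only an error function that is easy to compute.

### 1.1 A General Method

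Our algorithm handles any finite metric on datasets, any error function with values in $[0,1]$, and either a prior or worst-case error. Its output satisfies pure differential privacy with the prescribed $\epsilon$ exactly. Its number of parallel rounds is polylogarithmic in the size of the linear program, which gives the space bound.

The obstacle is that privacy constraints compare probabilities that may be exponentially small, so they cannot be enforced up to an additive error. We eliminate these constraints by optimizing over a smooth envelope that satisfies them automatically.

### 1.2 A Matching Lower Bound

Approximating the optimal Bayesian error is PSPACE-hard, even for an efficiently samplable prior and a 0/1 error function. In contrast, the Bayesian error of a *given* efficient sanitizer can be estimated with an NP oracle. So optimizing Lin and Kifer's measure is harder than computing it, unless the polynomial hierarchy collapses.

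### 1.3 Spending More Privacy

One might hope that hardness comes only from insisting on the exact budget. For worst-case error, it does not. We construct tasks that are easy without privacy and can be solved almost perfectly with budget $\epsilon$. Yet any sanitizer that solves them with a far larger budget can be used to decide PSPACE in quasi-polynomial time.

### 1.4 Summary of Contributions

- We give a parallel algorithm for near-optimal pure differentially private sanitizers, with nearly linear work on standard domains and polynomial space on succinct instances (Theorem 5.1).
- We prove that approximating the optimal Bayesian or worst-case error is PSPACE-complete (Theorem 6.1).
- For worst-case error, we prove hardness under quasi-polynomial-time reductions when the budget is multiplied by $2^{(\log B)^{1-\zeta}}$ (Theorem 7.1).

*Open problems.* All results concern pure differential privacy; we prove nothing about its approximate or Rényi variants. We do not know whether Theorem 7.1 extends to efficiently samplable priors or to polynomial-time reductions. Our hard instances are artificial and do not show that any particular statistical task is hard.

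### 1.5 Outline

Section 2 covers related work, Section 3 fixes notation, and Section 4 reviews the tools we use. Section 5 presents the algorithm, and Sections 6 and 7 present the lower bounds. Section 8 concludes. The main proofs are in the appendices.

## 2. RELATED WORK

### 2.1 Optimal sanitizers

Ghosh et al. [16] solved the linear program for a single count. Brenner and Nissim [5] showed that the universal optimality found there essentially does not extend to other queries. Work on metric privacy makes the program smaller by using spanners or restricted families of mechanisms [3, 20]. Reductions from robustness to privacy give near-optimal error for low-dimensional estimation [1]. Our method restricts neither the mechanisms it competes with nor the dimension of the output.

### 2.2 Parallel linear programming

Luby and Nisan [24] and Young [32, 33] gave parallel algorithms for packing and covering programs. Ito [21] used Young's algorithm to place two-prover no-signaling proofs in PSPACE. Privacy constraints have variables on both sides, so these algorithms do not apply directly.

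Algorithm 1 takes its potential functions and update rule from Young. Our additions are a formulation of privacy through convex packing constraints, and a bound on the number of rounds that does not need gradients to change monotonically. Envelopes taken over all datasets have been used before to construct private algorithms [4, 11].

### 2.3 Computational lower bounds in privacy

Known efficiency lower bounds, such as [6, 10, 15, 31], assume that cryptography exists. Chu and Zhang [8] observe, for private linear programming, that the exponential mechanism becomes efficient if NP $\subseteq$ BPP. Another line of work studies the complexity of *verifying* that a given program is private [7, 14]. That problem is PSPACE-complete for Boolean programs with loops [7]. Our problem is synthesis, and its input contains no loops. We specify tasks by efficiently computable error functions, following [18].

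Fortnow et al. [13] studied a related problem, approximating the value of a succinct zero-sum game. They placed multiplicative approximation in PSPACE and gave evidence that it is harder than additive approximation.

Our lower bounds combine arithmetization [25, 27, 28] with packing arguments [19]. Tests of local consistency for the sum-check protocol appear in [22]. Computing a hard function level by level is in the spirit of [30]. Merging many claims along a curve is standard in interactive proofs (see [17]), and our recursive merging resembles the hitting sets of Forbes and Shpilka [12].

## 3. NOTATION AND TERMINOLOGY

Let $\mathbb I$ be a finite set of $N\ge2$ datasets, with a metric $\rho$ in which distinct datasets have distance at least 1. Let $\mathbb A$ be a set of $K$ actions, and let $\mathcal E:\mathbb I\times\mathbb A\to[0,1]$ be an error function. Write $\mathfrak M(\omega\mid D)$ for the probability that the sanitizer $\mathfrak M$ outputs $\omega$ on input $D$. We call $\mathfrak M$ *$\epsilon$-private* if

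$$\mathfrak M(\omega\mid D)\le e^{\epsilon\rho(D,D')}\,\mathfrak M(\omega\mid D')\qquad\text{for all }D,D',\omega. \tag{1}$$

If datasets are lists of $n$ records and $\rho$ counts the records that differ, this is pure $\epsilon$-differential privacy. Throughout, $\epsilon>0$ is a fixed rational constant. Logarithms are natural.

For a prior $\pi$, the loss measure of [23] is

$$\mathcal L^{\mathrm{BDT}}(\mathfrak M)=\sum_\omega\min_{a\in\mathbb A}\sum_D\pi(D)\,\mathfrak M(\omega\mid D)\,\mathcal E(D,a).$$

Post-processing preserves (1), so when minimizing this loss we may assume that the sanitizer outputs the action itself.

**DEFINITION 3.1.** (Design problem). *For a family $\Pi$ of priors and a sanitizer with range $\mathbb A$, let*

$$\mathrm{err}(\mathfrak M)=\max_{\pi\in\Pi}\sum_{D,a}\pi(D)\,\mathfrak M(a\mid D)\,\mathcal E(D,a).$$

*Let $\mathrm{OPT}(\epsilon)$ be its minimum over $\epsilon$-private sanitizers. An instance is* Bayesian *if $\Pi$ is a single prior, and* worst-case *if $\Pi$ consists of all point masses.*

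In a Bayesian instance, $\mathrm{OPT}(\epsilon)$ is the least value of $\mathcal L^{\mathrm{BDT}}$ among $\epsilon$-private sanitizers.

**DEFINITION 3.2.** (Succinct instance). *Datasets are lists of $n$ records, and $\rho$ counts the records that differ. Records and actions are bit strings of given lengths. These lengths and $n$ are written in unary. The error function is given by a circuit. The prior, if there is one, is given by a circuit that samples it. The* size *$B$ is the length of this description.*

## 4. A REVIEW OF STANDARD TOOLS

Privacy budgets add under adaptive composition. The exponential mechanism [26] selects $v$ with probability proportional to $e^{-\epsilon s_v(D)/2}$. It is $\epsilon$-private if every score $s_v$ changes by at most 1 between neighboring datasets.

Hoeffding's inequality says that a sum of $t$ independent variables, each in an interval of length 2, exceeds its mean by at least $x$ with probability at most $e^{-x^2/(2t)}$. The same bound holds for the lower tail.

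Given a circuit and an output in its range, a uniformly random preimage can be sampled in randomized polynomial time with an NP oracle, with exponentially small failure probability [2].

Finally, we use Shen's form of the proof that IP = PSPACE.

**LEMMA 4.1** ([28]). *A closed quantified Boolean formula with $m$ variables determines polynomials $Q_0,\dots,Q_k$ in $m$ variables, over any finite field. They have degree at most $d$ in each variable, where $k$ and $d$ are polynomial in the length of the formula and do not depend on the field. Moreover:*

- *$Q_0$ can be evaluated in polynomial time, and $Q_k$ is the constant 1 or 0 according to whether the formula is true or false.*
- *For each $s\ge1$ there is an efficiently computable coordinate $j(s)$ with the following property. If $p$ is the restriction of $Q_{s-1}$ to the line through $z$ in direction $j=j(s)$, then $Q_s(z)=\mathrm{Op}_s(z,p)$. Here $\mathrm{Op}_s(z,p)$ is a specified one of*

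$$p(0)p(1),\qquad 1-(1-p(0))(1-p(1)),\qquad(1-z_j)p(0)+z_jp(1).$$

The third operator leaves constants unchanged, so we may pad $k$ to a power of two, with $k\ge2$.

## 5. A GENERAL METHOD FOR OPTIMIZING SANITIZERS

**THEOREM 5.1.** *Consider a Bayesian or worst-case instance, and let $0<\kappa<1$.*

*(i) A deterministic algorithm finds an $\epsilon$-private sanitizer with $\mathrm{err}(\mathfrak M)\le\mathrm{OPT}(\epsilon)+\kappa$ in $O(\kappa^{-4}\log^4(2NK/\kappa))$ rounds. Each round multiplies $2K$ vectors by a fixed $N\times N$ matrix and performs $O(NK)$ other arithmetic operations, counting powers and exponentials.*

*(ii) If $\mathbb I$ is the set of all lists of $n$ records, or the set of histograms $\{0,\dots,m\}^n$ with the $L_1$ metric, a round takes $O(NK\log N)$ operations.*

*(iii) For a succinct instance, such a sanitizer can be run, and $\mathrm{OPT}(\epsilon)$ can be estimated within $\kappa$, in space polynomial in $B$ and $1/\kappa$. The sanitizer uses polynomially many random bits and satisfies (1) exactly.*

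For proof see Appendix A. The rest of this section describes the algorithm.

### 5.1 The envelope

For a nonnegative table $g$ on $\mathbb I\times\mathbb A$ and an integer $\alpha\ge2$, define

$$f_g(D,a)=\Big(\sum_{D'}\big(g(D',a)\,e^{-\epsilon\rho(D,D')}\big)^\alpha\Big)^{1/\alpha}.$$

Then $f_g\ge g$, and $f_g$ satisfies the inequalities (1) by the triangle inequality. If $g$ already satisfies them, then $f_g\le N^{1/\alpha}g$.

It therefore suffices to make the row sums of $g$ at least 1, while keeping the row sums and the error of $f_g$ small. We express the upper bounds through nonnegative tables $c_1,\dots,c_J$, where $J\ge3$. These include the indicator of each row $\{D\}\times\mathbb A$. Put

$$P_j(g)=\langle c_j,f_g\rangle,\qquad C_D(g)=\sum_ag(D,a),\qquad W\ge\max_j\sum_{D,a}c_j(D,a).$$

Each $P_j$ is convex, nondecreasing and homogeneous of degree 1.

### 5.2 The algorithm

**Algorithm 1.** The input includes an accuracy parameter $0<\gamma\le1/100$.

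1. Set $\alpha=\lceil\gamma^{-1}\log J\rceil$ and $\eta=\gamma/(2\alpha)$. Set every entry of $g$ to $\gamma/(2W)$.
2. Call $D$ *active* if $C_D(g)<1$. If no dataset is active, return $f_g$.
3. Let $\Phi=\sum_je^{\alpha P_j}$ and $u_j=e^{\alpha P_j}/\Phi$. Let $\Psi=\sum_{D\text{ active}}e^{-\alpha C_D}$. Let $w_D=e^{-\alpha C_D}/\Psi$ for active $D$, and $w_D=0$ otherwise.
4. Let $\mathrm{cost}(D,a)=\sum_ju_j\,\partial P_j/\partial g(D,a)$.
5. Choose a set $\mathcal S$ that contains every pair with $\mathrm{cost}(D,a)\le e^{2\gamma}w_D$ and no pair with $\mathrm{cost}(D,a)>e^{3\gamma}w_D$.
6. Multiply $g$ by $1+\eta$ on $\mathcal S$, and go to Line 2.

The freedom in Line 5 allows the costs to be computed approximately.

**LEMMA 5.2.** *If Algorithm 1 halts, its output $f$ satisfies the inequalities (1), has row sums at least 1, and has $\langle c_j,f\rangle\le1+12\gamma$ for all $j$. If some $\epsilon$-private $\mathfrak M^*$ has $\langle c_j,\mathfrak M^*\rangle\le1$ for all $j$, the algorithm halts within $O(\gamma^{-4}\log^2J\,\log(W/\gamma))$ rounds.*

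For proof see Appendix A.

## 6. THE COMPLEXITY OF OPTIMAL SANITIZATION

**THEOREM 6.1.** *For succinct instances with $n\ge8$ records, distinguishing*

$$\mathrm{OPT}(\epsilon)\le2^{-n^{1/3}}\qquad\text{from}\qquad\mathrm{OPT}(\epsilon)\ge1-2^{-n^{1/3}}$$

*is PSPACE-complete under polynomial-time many-one reductions. This holds for Bayesian instances and for worst-case instances, even with a 0/1 error function.*

For proof see Appendix B.

The reduction builds a family of sets of equal size. If the formula is true, some of these sets tile the space of records exactly, and the budget is just large enough to name the tile that contains a record. If the formula is false, every set consists almost entirely of atypical records. Covering typical records then requires more budget than is available.

### 6.1 Consequences

**COROLLARY 6.2.** *The following are equivalent.*

*(a) BPP = PSPACE.*

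*(b) A randomized polynomial-time algorithm, given a succinct Bayesian instance, outputs with probability at least $9/10$ a circuit for an $\epsilon$-private sanitizer with error at most $\mathrm{OPT}(\epsilon)+1/10$.*

PROOF. Under (b), estimating the circuit's error by sampling decides the problem in Theorem 6.1. Under (a), the map from a dataset and random bits to the output of the sanitizer in Theorem 5.1(iii) is computable in randomized polynomial time. Amplify this computation and fix its own random bits. With high probability the resulting circuit is correct on all inputs. $\square$

Computing the measure is easier than optimizing it.

**PROPOSITION 6.3.** *Given a succinct Bayesian instance and a circuit for a sanitizer $\mathfrak M$, one can estimate $\mathcal L^{\mathrm{BDT}}(\mathfrak M)$ within $\kappa$ in randomized time polynomial in the input length and $1/\kappa$, using an NP oracle.*

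PROOF. Sample a dataset and an output $\omega$. By [2], draw $O(\kappa^{-2}\log(2K/\kappa))$ datasets from the posterior given $\omega$. Hoeffding's inequality and a union bound show that, with probability at least $1-\kappa/4$, every action's empirical error is within $\kappa/4$ of its posterior error. Find the least empirical error by binary search with the oracle. Average over $O(\kappa^{-2})$ independent repetitions. $\square$

## 7. HARDNESS WITH A LARGER PRIVACY BUDGET

**THEOREM 7.1.** *Fix $\zeta\in(0,1)$ and a language $L\in\mathrm{PSPACE}$. For every sufficiently large input length $\ell$, there is a succinct worst-case instance with a 0/1 error function. It has size $B$ with $\ell\le B\le2^{(\log\ell)^{O(1)}}$ and can be constructed in time $B^{O(1)}$. With $C=2^{(\log B)^{1-\zeta}}$, it has the following properties.*

*(i) A non-private algorithm achieves error 0 in time $B^{O(1)}$.*

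*(ii) $\mathrm{OPT}(\epsilon)\le2^{-B^{\Omega(1)}}$.*

*(iii) Let $\mathfrak M$ be any $C\epsilon$-private sanitizer with $\mathrm{err}(\mathfrak M)\le1-B^{-O(1)}$. Given samples from $\mathfrak M$ on datasets of our choice, $L$ can be decided on inputs of length $\ell$ in randomized time $B^{O(1)}$.*

*Furthermore, for succinct worst-case instances of size $B$, distinguishing $\mathrm{OPT}(\epsilon)\le2^{-B^{\Omega(1)}}$ from $\mathrm{OPT}(C\epsilon)\ge1-2^{-B^{\Omega(1)}}$ is PSPACE-hard under quasi-polynomial-time many-one reductions.*

For proof see Appendix C.

### 7.1 The idea

A dataset holds secret challenges and a partial table of polynomials for a sum-check proof. The task is to correct or extend the table with one polynomial that passes a local test at the challenges. A true polynomial always works at the first wrong or missing entry. As in Example 1.1, a false polynomial that passes on a truthful table reveals the challenges.

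The difficulty is that true polynomials also reveal challenges, because later questions depend on them. We arrange the challenges in $\log_2m+1$ levels, where $m$ is the space used by the computation. Describing any one true polynomial then takes only an $O(1/C)$ fraction of the information in each level. A false polynomial must reveal a constant fraction of the information in some level.

### 7.2 Discussion

An exponential mechanism with a polynomial-time score can be sampled to exponential accuracy with a #P oracle. The same holds for any polynomially long adaptive composition of such mechanisms. By Theorem 7.1(iii), none of these constructions solves every privately solvable task, even with $C$ times the budget, unless PSPACE has randomized quasi-polynomial-time algorithms with a #P oracle. Theorem 5.1(iii) shows that a PSPACE oracle always suffices, with the original budget and an arbitrarily small inverse-polynomial increase in error.

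## 8. CONCLUSIONS

For pure differential privacy, there is a general method for optimizing Lin and Kifer's measure of information preservation. It runs in nearly linear time on explicit instances over standard domains and in polynomial space on succinct instances. The succinct problem is PSPACE-complete, so efficient methods must use special structure unless BPP = PSPACE. For worst-case error, even a much larger budget does not remove the hardness. Identifying the structure that makes natural tasks easier is an important next step.

# APPENDIX

## A. PROOFS OF LEMMA 5.2 AND THEOREM 5.1

### Proof of Lemma 5.2

Since $J\ge N$, we have $N^{1/\alpha}\le e^\gamma$. Initially, therefore, $P_j\le\gamma$ for all $j$. Differentiation gives

$$\frac{\partial f_g(D',a)}{\partial g(D,a)}=e^{-\alpha\epsilon\rho(D,D')}\left(\frac{g(D,a)}{f_g(D',a)}\right)^{\alpha-1}. \tag{2}$$

The row indicators make every cost positive, so only active rows change.

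**Part 1: $P_j\le1+12\gamma$ at all times.** Suppose this holds before a round. Write $\Delta$ for changes during the round, and put $s=\sum_Dw_D\,\Delta C_D$.

Monotonicity and homogeneity give $\Delta P_j\le\eta P_j\le2\eta$, so $\alpha\Delta P_j\le\gamma$. Along the segment from the old $g$ to the new one, each derivative (2) is at most $(1+\eta)^{\alpha-1}\le e^\gamma$ times its initial value. Hence

$$\sum_ju_j\,\Delta P_j\le e^\gamma\sum_{D,a}\mathrm{cost}(D,a)\,\Delta g(D,a)\le e^{4\gamma}s.$$

Since $e^y-1\le e^\gamma y$ on $[0,\gamma]$,

$$\Delta\log\Phi\le\sum_ju_j\big(e^{\alpha\Delta P_j}-1\big)\le e^{5\gamma}\alpha s.$$

Let $\Psi^+$ be the sum of the updated values $e^{-\alpha C_D}$ over the datasets that were active at the start of the round. We have $\alpha\Delta C_D\le\gamma$, and $1-e^{-y}\ge e^{-\gamma}y$ on $[0,\gamma]$. Thus

$$\log\Psi^+\le\log\Psi-e^{-\gamma}\alpha s.$$

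The next value of $\Psi$ is at most $\Psi^+$. Also $\Psi^+\ge e^{-\alpha(1+\eta)}$, and initially $\Psi\le N$. Summing over all rounds so far gives $\sum s\le e^\gamma(1+2\gamma)$. Initially $\log\Phi\le2\alpha\gamma$. So after the round,

$$P_j\le\frac{\log\Phi}{\alpha}\le2\gamma+e^{6\gamma}(1+2\gamma)\le1+12\gamma.$$

Together with Section 5.1, this proves the first claim.

**Part 2: Every round updates a noticeable part of $\mathfrak M^*$.** As $\mathfrak M^*$ satisfies (1), we have $f_{\mathfrak M^*}\le e^\gamma\mathfrak M^*$. Convexity and homogeneity give

$$\langle\nabla P_j(g),\mathfrak M^*\rangle\le P_j(\mathfrak M^*)\le e^\gamma.$$

Therefore $\sum_{D,a}\mathrm{cost}(D,a)\,\mathfrak M^*(a\mid D)\le e^\gamma$.

The weights $w_D\,\mathfrak M^*(a\mid D)$ sum to 1. Outside $\mathcal S$ we have $w_D\le e^{-2\gamma}\mathrm{cost}(D,a)$. It follows that

$$\sum_{(D,a)\in\mathcal S}w_D\,\mathfrak M^*(a\mid D)\ge1-e^{-\gamma}\ge\gamma/2. \tag{3}$$

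**Part 3: Counting rounds.** An entry of $g$ is multiplied only while it is below 1. This happens at most $R=O(\eta^{-1}\log(W/\gamma))$ times.

Divide the rounds into epochs, starting a new epoch whenever $\Psi$ falls below half its value at the start of the current one. Before the algorithm halts, $e^{-\alpha}\le\Psi\le N$, so there are $O(\alpha)$ epochs.

The numerator of $w_D$ never increases. Within an epoch, then, $w_D\le2w_D^0$, where $w^0$ is the value at the start of the epoch. Summing (3) over an epoch of length $t$ gives

$$t\gamma/2\le2R\sum_{D,a}w_D^0\,\mathfrak M^*(a\mid D)=2R.$$

The total number of rounds is $O(\alpha R/\gamma)$, as claimed. $\square$

### Proof of Theorem 5.1

**Proof of (i).** Let $\sigma$ be a rational number between $\kappa/10$ and $\kappa/5$. Choose a rational $\gamma=\Theta(\kappa)$ with $\gamma\le1/100$ and $12\gamma\le\sigma(1-e^{-\epsilon/2})$.

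For a target $\tau\in\{\sigma,2\sigma,\dots,\lceil1/\sigma\rceil\sigma\}$, use the row indicators and the tables $\pi(D)\mathcal E(D,a)/\tau$ for $\pi\in\Pi$. Then $J\le2N$, and we may take $W=K/\sigma$. Stop a run if it exceeds the bound in Lemma 5.2. Every $\tau\ge\mathrm{OPT}(\epsilon)$ gives a run that halts. Binary search therefore finds a halting run with $\tau\le\mathrm{OPT}(\epsilon)+\sigma$. Let $f$ be its output, and define

$$r_D=1-(1-\sigma)\sum_af(D,a),\qquad\mathfrak M(a\mid D)=(1-\sigma)f(D,a)+r_D/K.$$

The row sums of $f$ lie in $[1,1+12\gamma]$, so $\sigma e^{-\epsilon/2}\le r_D\le\sigma$. Thus $\mathfrak M$ is a sanitizer, and both of its terms satisfy (1). Its error is at most

$$(1+12\gamma)\tau+\sigma\le\mathrm{OPT}(\epsilon)+4\sigma.$$

Let $Q$ be the matrix with entries $e^{-\alpha\epsilon\rho(D,D')}$. For each action, the column $f_g^\alpha$ is $Q$ times the column $g^\alpha$. By (2), the column of costs is $g^{\alpha-1}$ times $Q(\bar c\,f_g^{1-\alpha})$, where $\bar c=\sum_ju_jc_j$ and products of columns are entrywise. All other quantities take $O(NK)$ operations.

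**Proof of (ii).** Here $Q$ is a tensor product of $n\le\log_2N$ matrices. For records, each factor is a combination of the identity and the all-ones matrix. For histograms, each factor has entries $e^{-\alpha\epsilon|i-j|}$ and can be applied by two linear scans. Applying one factor to a vector of length $N$ costs $O(N)$ in either case.

**Proof of (iii).** Now $\log N$ and $\log K$ are at most polynomial in $B$, so the number of rounds is polynomial. An entry of $g$ is determined by the number of times it has been multiplied.

We compute this number recursively from the entries of the previous round, recomputing them whenever they are needed. Whether a row is active is decided by exact rational arithmetic. Line 5 needs the costs and weights only to relative accuracy $\gamma/10$. They are obtained from sums of exponentially many nonnegative terms, each either zero or between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Prior probabilities are computed by enumerating the sampler's random bits. Each recursive call thus uses polynomial space, and the recursion has polynomial depth.

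It remains to round the probabilities. For neighboring datasets, the bounds on $r_D$ give

$$e^\epsilon\,\mathfrak M(a\mid D')-\mathfrak M(a\mid D)\ge(e^{\epsilon/2}-1)\sigma/K.$$

Every entry is also at least $\sigma e^{-\epsilon/2}/K$. So we can round all but one entry in each row to polynomially many bits and give the remainder to the last entry. This preserves (1) and increases the error by at most $\sigma$.

To run the sanitizer, draw that many random bits and scan the cumulative probabilities. Its error can be computed by summation, and it estimates $\mathrm{OPT}(\epsilon)$ within $\kappa$. $\square$

## B. PROOF OF THEOREM 6.1

Membership in PSPACE follows from Theorem 5.1(iii). For hardness, we first need to release a unanimous value without the usual loss of a factor 2 in the budget.

**LEMMA B.1.** *Let $n,r,V$ be positive integers, and let $\epsilon_1=\epsilon-1/n>0$. Suppose that*

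$$n\ge5r,\qquad V\le e^{\epsilon_1(n-4r)},\qquad(n+1)e^{-\epsilon_1r}\le1/n.$$

*There is an $\epsilon$-private algorithm on $n$ records from a set of size $V$ that, when all records are equal, outputs their value with probability at least $1-2e^{-\epsilon_1r}$.*

PROOF. Give a value that occurs $c$ times the weight $e^{\epsilon_1\max(c-2r,0)}$. Give a failure symbol the weight $w_\bot=e^{\epsilon_1(n-3r)}$. Sample in proportion to the weights.

Consider two neighboring datasets. Suppose some value occurs at least $n-2r$ times in both. Then all other values have weight 1 in both. Only one weight changes, by a factor of at most $e^{\epsilon_1}$, so every probability changes by at most that factor.

Otherwise, every count is at most $n-2r$ in both datasets. The values then have total weight at most

$$V+ne^{\epsilon_1(n-4r)}\le w_\bot/n.$$

The normalizer changes by a factor of at most $1+1/n$, and each weight by a factor of at most $e^{\epsilon_1}$. This proves privacy.

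A unanimous value has weight $e^{\epsilon_1r}w_\bot$, and all other outputs have total weight at most $2w_\bot$. $\square$

**Part 1: Tiles.** Take a quantified Boolean formula and the polynomials of Lemma 4.1. Use a field $\mathbb F$ whose size $q$ is a power of two with $2kd\le q<4kd$. Let

$$\Omega=\{1,\dots,k\}\times\mathbb F^m\times\mathbb F.$$

A *tile* is specified by a level $s$, a line $\ell$ in direction $j(s)$, and a polynomial $p$ of degree at most $d$ on $\ell$. For $s\ge2$, it is the set

$$\{(s-1,z,p(z)):z\in\ell\}\ \cup\ \{(s,z,v):z\in\ell,\ v\ne\mathrm{Op}_s(z,p)\}.$$

For $s=1$, we require $p=Q_0|_\ell$ and replace the first set by $\{(k,z,1):z\in\ell\}$. Every tile has $q^2$ elements. Whether a description is a legal tile, and whether the tile contains a given point, can be tested in polynomial time.

Call a tile *true* if $p=Q_{s-1}|_\ell$. There are $V_0=kq^{m-1}=|\Omega|/q^2$ true tiles.

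If the formula is true, the true tiles partition $\Omega$. Indeed, fix $s$ and $z$. The true tile of level $s$ through $z$ contains all $(s,z,v)$ with $v\ne Q_s(z)$. The remaining point lies in a true tile of level $s+1$ if $s<k$. If $s=k$, it lies in a tile of level 1, because $Q_k=1$.

**Part 2: A separating function.** Suppose the formula is false. We construct a function $\psi:\Omega\to[-\frac12,\frac32]$ whose mean on every tile is at most 0, and whose mean on $\Omega$ is $\theta=1/(2kq)$.

Put $c_0=0$, and $c_s=1-s/(2k)$ for $1\le s\le k$. With the convention $b_0=b_k$, solve

$$b_{s-1}+(q-1)b_s=-c_{s-1}\qquad(1\le s\le k). \tag{4}$$

The system is strictly diagonally dominant. Considering the largest $|b_s|$ shows that $|b_s|\le1/(q-2)\le1/2$. Define

$$\psi(s,z,v)=b_s+c_s\,\mathbf 1[v=Q_s(z)].$$

For a tile of level $s\ge2$, let $x$ be the fraction of $z\in\ell$ with $p(z)=Q_{s-1}(z)$. Let $y$ be the fraction with $\mathrm{Op}_s(z,p)\ne Q_s(z)$. By (4), the sum of $\psi$ on the tile is

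$$q\,(c_{s-1}x+c_sy-c_{s-1}).$$

For a true tile, $x=1$ and $y=0$, so this is 0. Otherwise $x\le d/q\le1/(2k)$. Then $c_{s-1}x+c_sy\le1/(2k)+c_s=c_{s-1}$, and the sum is at most 0.

A tile of level 1 contains no point with $v=Q_s(z)$, since it is true and $Q_k=0$. Its sum is $q(b_k+(q-1)b_1)=0$.

Finally, adding the equations (4) gives $q\sum_sb_s=-\sum_{s<k}c_s$. Therefore

$$\sum_\Omega\psi=q^m\sum_{s=1}^k(c_s+qb_s)=q^mc_k=q^m/2.$$

Dividing by $|\Omega|=kq^{m+1}$ gives the mean $\theta$.

**Part 3: The instance.** Let $t$ be $\lceil\theta^{-4}\log V_0\rceil$ times a sufficiently large integer constant depending on $\epsilon$. Set

$$V=V_0^t,\qquad\lambda=t\theta^2/8,\qquad r=\lfloor\lambda/(12\epsilon)\rfloor.$$

Choose an integer $n$ with

$$\epsilon^{-1}\log V+5r\le n\le\epsilon^{-1}\log V+6r.$$

Then $n=O(t\log V_0)$. Our choice of $t$ makes $r\ge\sqrt n$ and makes $n$ larger than any required constant.

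A record is an element of $\Omega^t$. An action is a product of $t$ tiles. If all $n$ records equal $e$, the error is 0 when the action contains $e$, and 1 otherwise. Illegal actions contain nothing. On all other datasets the error is 0.

The prior is uniform on the unanimous datasets. Since $|\Omega|$ is a power of two, a circuit samples it exactly. The whole instance has polynomial size and is constructed in polynomial time.

**Part 4: The gap.** Suppose the formula is true. Replace each record by the unique product of true tiles that contains it, and apply Lemma B.1. Its hypotheses hold because $r\ge\sqrt n$ and

$$\epsilon_1(n-4r)\ge\log V+\epsilon r-1\ge\log V.$$

The error is at most $2e^{-\epsilon_1r}\le2^{-n^{1/3}}$ on every dataset.

Suppose the formula is false. Call $e\in\Omega^t$ *typical* if $\sum_i\psi(e_i)\ge t\theta/2$. By Hoeffding's inequality, a uniform $e$ is atypical with probability at most $e^{-\lambda}$. By the same inequality, at most an $e^{-\lambda}$ fraction of any product of tiles is typical. Each such product occupies a $1/V$ fraction of $\Omega^t$.

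Let $\mathfrak M$ be $\epsilon$-private, and fix any dataset $D_0$. Every dataset is within distance $n$ of $D_0$. So the probability of error 0 under the prior is at most

$$e^{-\lambda}+\sum_ae^{\epsilon n}\,\mathfrak M(a\mid D_0)\,\frac{e^{-\lambda}}V\le e^{-\lambda}+e^{-\lambda/2}\le2^{-n^{1/3}},$$

where we used $\epsilon n\le\log V+\lambda/2$.

The first bound holds for every dataset, and the second holds on average. This proves hardness for both kinds of instance. $\square$

## C. PROOF OF THEOREM 7.1

### C.1 Polynomials for a computation

Take a deterministic polynomial-space machine for $L$. On inputs of length $\ell$, encode its configurations by $m=2^H$ bits, where $\ell\le m\le\ell^{O(1)}$ and $H\ge1$. We may assume that it halts within $2^m$ steps, stays in its halting configuration, and has a unique accepting configuration.

Each bit of the next configuration depends on a constant number of current bits. Arithmetizing these conditions gives an efficiently computable polynomial $f_0(u,v)$ of degree $d_0=O(m)$. On Boolean inputs, it is the indicator that $v$ follows $u$. For $1\le i\le m$ and $1\le j\le m$, define

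$$f_i(u,v)=\sum_{b\in\{0,1\}^m}f_{i-1}(u,b)\,f_{i-1}(b,v),$$

$$f_{i,j}(u,v,y)=\sum_{b\in\{0,1\}^{m-j}}f_{i-1}\big(u,(y,b)\big)\,f_{i-1}\big((y,b),v\big),$$

where $y$ has $j$ coordinates. By induction, $f_i$ has degree at most $d_0$ in $u$ and at most $d_0$ in $v$. Hence $f_{i,j}$ has degree at most $2d_0$ in $y$. We will use the identities

$$\begin{aligned}
f_i(u,v)&=f_{i,1}(u,v,0)+f_{i,1}(u,v,1),\\
f_{i,j}(u,v,y)&=f_{i,j+1}(u,v,(y,0))+f_{i,j+1}(u,v,(y,1))\qquad(j<m),\\
f_{i,m}(u,v,y)&=f_{i-1}(u,y)\,f_{i-1}(y,v).
\end{aligned}\tag{5}$$

If $s_0$ and $s_1$ are the initial and accepting configurations, then $f_m(s_0,s_1)$ is 1 when the machine accepts and 0 otherwise. This holds over every field.

### C.2 Challenges and slots

Let $G\ge4$ be an integer, and put $T_h=m(mG^2)^{H-h}$ for $0\le h\le H$. The field $\mathbb F$ will be chosen below.

**Challenges.** The challenge list $\Lambda_h$ consists of $G$ groups $\Lambda_{h,1},\dots,\Lambda_{h,G}$, each a list of $T_h$ field elements. From these we define lists $\Gamma_h$ of curves $\mathbb F\to\mathbb F^{2^h}$, and lists $R_{h,g}$ of points. Repetitions are retained, so the lengths of the lists do not depend on the challenges.

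- $\Gamma_0$ contains only the identity map.
- $R_{h,g}$ lists $\chi(\lambda)$ for all $\chi\in\Gamma_h$ and $\lambda\in\Lambda_{h,g}$. The list $R_h$ concatenates these over $g$.
- For $h\ge1$, $\Gamma_h$ has one curve $\chi_{g,g'}$ for each pair $(g,g')$. It is the least-degree curve that passes through the points of $R_{h-1,g}\times R_{h-1,g'}$, in order, at fixed distinct field elements.

Each $R_{h,g}$ has at most $G^2T_h$ entries. The curves in $\Gamma_h$ depend only on $\Lambda_0,\dots,\Lambda_{h-1}$.

If $j=2^{h_1}+\dots+2^{h_r}$ with $h_1>\dots>h_r$, let $Y_j=R_{h_1}\times\dots\times R_{h_r}$ and $\nu(j)=h_r$. Let $Y_0$ contain only the empty tuple. Given two *anchors* $s_0,s_1\in\mathbb F^m$, let $U$ be the list $R_H$ followed by the anchors.

**Slots.** A *slot* is a tuple $\sigma=(i,u,v,j,h,y,\chi)$ with

$$1\le i,j\le m,\qquad u,v\in U,\qquad0\le h\le\nu(j),\qquad y\in Y_{j-2^h},\qquad\chi\in\Gamma_h.$$

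We call $h$ its *height*. A slot is named by positions in these lists. Its *true polynomial* is

$$p^*_\sigma(x)=f_{i,j}\big(u,v,(y,\chi(x))\big).$$

This has degree at most $d=2d_0(G^2T_0)^2$.

The number $S$ of slots depends only on $m$ and $G$, and

$$GT_0\le S\le(mG)^{O(H^2)}.$$

Choose $|\mathbb F|=2^S$. This field can be constructed in time polynomial in $S$ [29]. For large $m$ we have $|\mathbb F|\ge d^2$, so the required interpolation nodes exist.

Number the slots $1,\dots,S$ by increasing $i$ and, for equal $i$, by lexicographically decreasing $(j,h)$. Break ties so that the last slot has $u=s_0$ and $v=s_1$. Then

$$p^*_S(0)+p^*_S(1)=f_m(s_0,s_1). \tag{6}$$

**Descriptors.** The *descriptor* of a slot contains its name and the values of $u,v,y$. If $h\ge1$, it also contains the two point lists that define $\chi$. Any descriptor $\delta$ of the right format determines a polynomial $p^*_\delta$ of degree at most $d$ by the formula above, without reference to the challenges.

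### C.3 Local tests

Suppose polynomials have been entered in all slots before $\sigma=(i,u,v,j,h,y,\chi)$. For each entry $\lambda$ of $\Lambda_h$, define a *derived value* as follows. Put $z=(y,\chi(\lambda))$.

1. If $h<\nu(j)$, write $y=(y',r)$ with $y'\in Y_{j-2^{h+1}}$ and $r\in R_{h,g}$. Let $g'$ be the group of $\lambda$. Take the polynomial entered in slot $(i,u,v,j,h+1,y',\chi_{g,g'})$. Evaluate it at the node where $\chi_{g,g'}$ passes through $(r,\chi(\lambda))$.
2. If $h=\nu(j)$ and $j<m$, then $z\in Y_j$. Take $p(0)+p(1)$, where $p$ is entered in slot $(i,u,v,j+1,0,z,\mathrm{id})$.
3. If $h=\nu(j)$ and $j=m$, then $z\in R_H$. Multiply the claimed values of $f_{i-1}(u,z)$ and $f_{i-1}(z,v)$. For $i=1$, compute them directly. For $i>1$, obtain each as $p(0)+p(1)$ from the corresponding slot with first index $i-1$ and $(j,h)=(1,0)$.

Every slot consulted precedes $\sigma$. The identities (5) give the following property.

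> **(∗)** If all earlier entries are true polynomials, the derived value at $\lambda$ equals $p^*_\sigma(\lambda)$.

### C.4 The instance

A dataset has blocks $0,\dots,H$. Block $h$ has

$$n_h=\lceil30\,T_h\log|\mathbb F|/\epsilon\rceil$$

records. For large $m$, we have $n_h\le60\,T_h\log|\mathbb F|/\epsilon$. Also $n_0\ge\dots\ge n_H$.

A dataset is *clean* if the records within each block are equal. The common record of block $h$ encodes $\Lambda_h$ and a bit string called a *share*. The exclusive-or of all shares encodes the anchors and a table $(p_1,\dots,p_s)$ of polynomials of degree at most $d$, where $0\le s<S$. Use padding and defaults so that every string has a meaning.

An action is a descriptor together with a polynomial $p$ of degree at most $d$. On a clean dataset, the action is *valid* if:

- the descriptor is the correct descriptor of a slot $\sigma\le s+1$;
- $p$ equals the derived value at every entry of $\Lambda_h$, where $h$ is the height of $\sigma$; and
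- $p\ne p_\sigma$ if $\sigma\le s$.

The error is 1 for an invalid action on a clean dataset, and 0 otherwise. The instance has size $S\le B\le S^{O(1)}$ and can be constructed in time $S^{O(1)}$.

Choose $G=240\cdot2^{\lceil(\log m)^c\rceil}$, where the constant $c$ satisfies $c/(c+2)>1-\zeta$. Then $\log B=O((\log m)^{c+2})$. So $B$ is quasi-polynomial in $\ell$, and $C\le G/240$ for large $m$.

**Proof of (i).** The derived values for the first slot are always true. There are at most $GT_H\le d$ of them. Interpolation gives at least two polynomials of degree at most $d$ that fit them. Output one that differs from $p_1$, if $p_1$ is present.

### C.5 A private solution

**Proof of (ii).** We use one subroutine. Let $\varphi$ be a function of clean datasets that depends only on blocks $0,\dots,h$ and takes at most $|\mathbb F|^{4T_h}$ values. On any dataset $D$, select a value $v$ with probability proportional to

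$$\exp\!\big(-\tfrac\epsilon6\,\rho(D,\varphi^{-1}(v))\big).$$

This is $(\epsilon/3)$-private. If $D$ is clean, every wrong value has distance at least $n_h$. The probability of a wrong value is then at most

$$|\mathbb F|^{4T_h}e^{-\epsilon n_h/6}\le1/|\mathbb F|.$$

For a clean dataset, let $\sigma$ be the first slot whose entry is false or missing. We release its descriptor with at most three calls to the subroutine.

1. Release the name of $\sigma$ and the values $u,v,y$. These depend on all blocks and have at most $S|\mathbb F|^{3m}\le|\mathbb F|^{4T_H}$ possibilities.
2. If the released height $h$ is at least 1 and the curve is $\chi_{g,g'}$, release $\Lambda_{h-1,g}$ and $\Lambda_{h-1,g'}$. These depend only on block $h-1$ and have at most $|\mathbb F|^{2T_{h-1}}$ possibilities.
3. If $h\ge2$, release the values of all curves in $\Gamma_{h-1}$ at the elements *just released*. With those elements fixed, this function depends only on blocks $0,\dots,h-2$. It has at most $|\mathbb F|^{2mG^2T_{h-1}}=|\mathbb F|^{2T_{h-2}}$ possibilities.

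For $h=1$, the second call already supplies the two point lists. Output the resulting descriptor $\delta$ and the polynomial $p^*_\delta$. Computing this polynomial needs no further access to the data.

By adaptive composition, the sanitizer is $\epsilon$-private. With probability at least $1-3/|\mathbb F|$, the descriptor is correct. The action is then valid, by (∗) and the choice of $\sigma$.

### C.6 False polynomials reveal the challenges

Fix the anchors and a length $s<S$. Define a random clean dataset $X_s$ as follows. Draw all challenges independently and uniformly. Put the true polynomials in the first $s$ slots. Choose the shares uniformly, subject to their exclusive-or encoding the anchors and this table.

Call an action $(\delta,p)$ of height $h$ a *forgery* if $p\ne p^*_\delta$, but the two polynomials agree at every entry of $\Lambda_h$. By (∗) and the last condition for validity, a valid action on $X_s$ is either a forgery or the true polynomial for slot $s+1$.

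**LEMMA C.1.** *If $\mathfrak M$ is $(G\epsilon/240)$-private, then $\mathfrak M(X_s)$ is a forgery with probability at most $(H+1)/|\mathbb F|$.*

PROOF. Fix $h$. Let $X'$ be $X_s$ with all records of block $h$ replaced by a fixed record. The remaining shares are uniform and independent of the challenges. Hence $X'$, and therefore $\mathfrak M(X')$, is independent of $\Lambda_h$.

For a fixed action with $p\ne p^*_\delta$, the difference $p-p^*_\delta$ has at most $d$ roots. It vanishes on all of $\Lambda_h$ with probability at most

$$(d/|\mathbb F|)^{GT_h}\le|\mathbb F|^{-GT_h/2}.$$

This bounds the probability that $\mathfrak M(X')$ is a forgery of height $h$.

The two datasets are within distance $n_h$. Applying (1) for each value of $X_s$ and averaging increases the bound by a factor of at most

$$e^{G\epsilon n_h/240}\le|\mathbb F|^{GT_h/4}.$$

The result is at most $|\mathbb F|^{-GT_h/4}\le1/|\mathbb F|$. Sum over $h$. $\square$

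**Proof of (iii).** Let $\mathfrak M$ produce a valid action with probability at least $\beta=B^{-O(1)}$ on every clean dataset. Given an input for $L$, take its initial and accepting configurations as the anchors. Draw the challenges once and start with an empty table.

At step $s=0,\dots,S-1$, share the current table using fresh randomness. Run $\mathfrak M$ on the resulting dataset $r=\lceil\beta^{-1}\log(10S)\rceil$ times. Append the polynomial from a valid action for slot $s+1$, and fail if there is none. At the end, decide the input using (6).

Compare this with an ideal process that uses $X_s$ at every step, whatever the earlier outputs were. In the ideal process, some step yields no valid action with probability at most $S(1-\beta)^r\le1/10$. By Lemma C.1, some call yields a forgery with probability at most $Sr(H+1)2^{-S}=o(1)$.

When neither event occurs, every appended polynomial is true, so the actual and ideal processes coincide. The decision is then correct. The running time is $B^{O(1)}$.

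### C.7 Hardness of estimating the optimum

Let $L$ be PSPACE-complete, and fix an input with configurations $s_0,s_1$. Modify the error function in two ways. Give error 0 on datasets with other anchors. On the remaining clean datasets, require in addition that an action for the last slot satisfy $p(0)+p(1)=1$. The bounds on $B$ and $C$ still hold.

If the machine accepts, (6) shows that the sanitizer of Section C.5 meets the new requirement whenever its descriptor is correct. Hence

$$\mathrm{OPT}(\epsilon)\le3\cdot2^{-S}.$$

If the machine rejects, the true polynomial for the last slot violates the requirement. On $X_{S-1}$, every action with error 0 is then a forgery. Lemma C.1 gives

$$\mathrm{OPT}(C\epsilon)\ge1-(H+1)2^{-S}.$$

Since $S=B^{\Omega(1)}$ and the construction takes quasi-polynomial time, this completes the proof. $\square$
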